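# You Only Pay the Logarithm Once

Claude

*Autonomous unpublished manuscript*

### Depth-Preserving Transposition of Programs

**Abstract.** Reverse-mode automatic differentiation can be assembled from forward mode, unzipping, and transposition. Radul, Paszke, Frostig, Johnson, and Maclaurin proved that transposition preserves work and code size for first-order programs without control flow. Their transformation can increase depth exponentially. Can depth be preserved too?

We show that it can, when the target is a shared-memory machine with binary forks and test-and-set. The source may use branching, recursion, closures, mutable arrays, and threads, provided that linear values never influence non-linear ones. Suppose the linear part of a run has $N$ scalar gates and depth $D$, with copying free. Given the tape of that run, our deterministic transpose has $O(N)$ work and $O(D+\log N)$ span, including the cost of choosing its summation order. Code size stays linear, and the exact amortized bound of Radul et al. still holds for real arithmetic.

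Recording the tape preserves work and span up to constant factors, apart from one parallel pass over the inputs and outputs. Recording is deterministic when linear values are duplicated explicitly, and randomized otherwise.

## 1 Introduction

Large numerical programs are run in parallel, and so are their gradients. The two directions are not equally easy to parallelize. Going forward, a million operations can read one number at the same moment. Going backward, they produce a million contributions to one cotangent, and adding these takes twenty rounds.

Must that logarithm be paid at every layer? For a fixed circuit, it need not be. Kaltofen and Singer [11], using the fan-out reduction of Hoover, Klawe, and Pippenger [10], showed that gradients have circuits of proportional size and depth. The idea is to put late contributions near the root of each sum. Their construction, however, first examines the circuit to learn which contributions are late.

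A program cannot take this step for granted. Its circuit may be exponentially larger than its text, and may be unknown until it runs. Moreover, finding the late contributions is itself a backward pass through the same large fan-outs. The transposition theorem of Radul et al. [15] does apply to programs, namely those of their language Linear A, but it gives no bound on depth.

We obtain the depth bound for programs. Each gate announces when it will next have news, and periodically adds up whatever contributions have arrived. Two short inequalities show that this loses only a constant amount of time per layer and needs only linearly many announcements.

Our contributions are as follows.

- We give a deterministic transposition that takes the tape of a run with $N$ linear gates and depth $D$, and has $O(N)$ work and $O(D+\log N)$ span (Theorem 7.1). Copying and control dependences do not count toward $D$, so $D$ can be exponentially smaller than the span of the source.
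- We retain the amortized inequality of [15] for real arithmetic, and linear code size (Section 8), on a Turing-complete language with shared memory.
- We record the tape of a run of work $W$ and span $S$ in $O(W+N)$ work and $O(S+\log N)$ span (Theorem 6.1). These bounds are worst-case when duplication is explicit. Otherwise the work is expected and the span holds with high probability.
- We deduce cheap gradient principles for parallel time. For example, a $p$-processor, time-$T$ CRCW PRAM computation with at most $pT$ inputs can be differentiated along its executed path in expected time $O(T+\log p)$ on $p$ processors (Corollary 7.5).

Unlike that of [15], our target program is not straight-line: it uses loops and test-and-set. Its integer bookkeeping is bounded up to a constant factor, and only its real arithmetic is counted exactly.

## 2 Preliminaries

### 2.1 Transposition and Depth

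Let $\dot e$ be a linear expression of Linear B, the unzipped fragment of Linear A, with $L_{\rm in}$ scalar inputs and $L_{\rm out}$ scalar outputs. The transposition theorem [15, Section 7] produces an expression $\ddot e$ for the transposed map such that

$$\mathcal W[\ddot e]+L_{\rm in}\le \mathcal W[\dot e]+L_{\rm out}. \tag{1}$$

On linear values, $\mathcal W$ charges one unit per scalar addition, scaling, and drop. The transformation turns each `dup` into an addition. Now consider these functions, with $c$ non-linear and $x$ linear:

```
g_0(c; x)     = let (y, z) = dup(x) in (y, c * z)
g_{j+1}(c; x) = let (y, a) = g_j(c; x) in
                let (z, b) = g_j(c; y) in (z, a + b)
```

The program for $g_j$ has size $O(j)$ and arithmetic depth $j+1$. Its $2^j$ duplications form a chain, so its transpose contains a chain of $2^j$ additions.

Balancing every sum is not enough. Take a chain of $j$ scalings, and copy the operand of each to $2^j-1$ outputs as well. Balanced sums give transposed depth at least $j^2$, although $D+\log N=O(j)$.

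One logarithm is unavoidable. Copying an input to $n$ outputs takes no arithmetic, while the transpose needs depth $\log n$.

### 2.2 Binary Forking

We use the binary-forking model of Blelloch, Fineman, Gu, and Sun [1]. Threads have constantly many registers and share a memory of logarithmic-size words. They execute RAM instructions, allocation, `fork`, and test-and-set, each at unit cost and in an arbitrary interleaving. The executed instructions form a tree, whose size is the *work* and whose depth is the *span*.

Parallel loops, reductions, and compaction of an array of length $n$ have $O(n)$ work and $O(1+\log n)$ span. We also use two published results. In both, "with high probability" means that $k$ times the bound holds with probability at least $1-n^{-k}$, for every $k\ge1$.

- **Semisorting** [1, Theorem 1.1 and Table 1], building on [8]. An array of $n$ keys can be reordered so that equal keys are contiguous, in $O(n)$ expected work and $O(\log n)$ span with high probability.
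- **Scheduling** [1, Theorem 2.1]. A computation of work $n$ and span $S$ can be simulated on a $p$-processor CRCW PRAM in time $O(n/p+S)$ with high probability.

We synchronize through *cells*, each written once and read at most once. The writer stores the contents and then applies test-and-set to a flag. The reader saves its registers and then does the same. Whichever arrives second resumes the reader, forking if necessary. This standard construction costs $O(1)$ and also implements joins.

We can therefore bound span by the longest path in the *dependence graph*, in which a read follows both the write and the reader's previous step. Such a bound holds for every interleaving.

## 3 Notation Reference

As in [15], one dot marks a tangent and two dots mark a cotangent. Logarithms are base 2.

| Symbol | Meaning |
|---|---|
| $W$, $S$ | machine work and span of a run |
| $\mathcal W$ | its number of scalar linear additions, scalings, and drops |
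| $N$, $D$ | number of gates and depth of its trace |
| $\operatorname{out}(v)$ | the edges leaving gate $v$ |

## 4 Language

Our language, Linear M, imposes the separation of linear from non-linear data of Linear A on the machine of Section 2.2.

### 4.1 Syntax

*Non-linear* registers and locations hold words or real numbers. They support the machine instructions, real comparisons, and a fixed set of unary and binary real primitives. Recursion, closures, and arrays are implemented in the usual way.

Separate *linear* registers and locations hold linear values. A linear value is a real scalar or a pair of linear values. The linear instructions are:

- $0$, $\dot x+\dot y$, and $c*\dot x$, on scalars, with $c$ non-linear;
- `dup`, `drop`, `pack`, and `unpack`;
- moves, including loads and stores at non-linear addresses.

No instruction computes non-linear data from linear data. The linear inputs and outputs are arrays of $L_{\rm in}$ and $L_{\rm out}$ scalars.

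A *run* is an execution under a particular interleaving. We consider programs and inputs whose runs terminate without error. Programs must also join their threads: once a thread is about to halt the program, no other thread will fork or execute a linear instruction.

A linear value is *used* when it is an output, or an operand of an instruction other than a move. The two results of `dup` are new values. A run is *substructural* if each linear value is used at most once. General runs may use a value many times, for instance by reading an array entry concurrently.

### 4.2 Cost Model

Each instruction contributes one unit to $W$, including `dup` or `drop` of a large pair. The span $S$ is the length of the longest path in the instruction tree after adding an edge from each linear store to every load that retrieves its value. For programs without linear instructions this is the span of Section 2.2. In all cases $\log W=O(S)$.

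Linear A compiles to Linear M with linear code size. Tuples become nested pairs, with scalar-free components omitted. Arithmetic on tuples becomes one subroutine per type, as in the linearity erasure of [15]. The resulting runs use every linear value exactly once, and our $\mathcal W$ is the linear part of the cost in (1).

### 4.3 Linearity

The *trace* of a run is an acyclic multigraph. It has a *gate* for each linear input, each output, and each executed $0$, $+$, or $*$. For each operand of a gate $u$, it has an edge $v\to u$ from the gate $v$ that computed that scalar. Moves, pairs, and duplications do not appear.

Every gate has at most two incoming edges, but may have any number of outgoing edges. Let $d(v)$ be the number of edges on a longest path ending at $v$, and let $D=\max_v d(v)$. Then

$$N\le W+L_{\rm in}+L_{\rm out},\qquad D\le S+1.$$

Let $c_u$ be the coefficient of $u$ if $u$ is a scaling, and $1$ otherwise.

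**Lemma 4.1. Runs are linear.** *Fix the non-linear input and the interleaving. The trace does not depend on the linear input $\dot x$, and the linear output is $M\dot x$, where*

$$M_{oi}=\sum_{i=v_0\to v_1\to\cdots\to v_\ell=o} c_{v_1}\cdots c_{v_\ell}.$$

*Proof.* Branches, addresses, and coefficients are non-linear, so they do not depend on $\dot x$. The corresponding path formula holds at every gate by induction in topological order. ∎

A gate is *live* if it is an output or has a path to one, and *dead* otherwise. We write $L_{\rm in}^+$ for the number of live inputs, and $A^+$ for the number of live additions and scalings.

## 5 Automatic Differentiation

Forward mode $\mathcal J$ is standard, and we record only what we need. We assume that each primitive is differentiable at the arguments it receives, and that its partial derivatives take $O(1)$ primitives to compute. As usual, we differentiate the straight-line computation that was executed. This gives the derivative of the program's function whenever the two agree near the input.

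Call a non-linear program *functional* if reals and pointers to immutable pairs are kept only in registers, in immutable pairs, and in locations that are written once and read at most once. Pairs must be accessed only by construction and projection. This includes the usual environment machines for pure higher-order languages with fork and join.

**Lemma 5.1. Forward mode preserves work and span.** *Let a non-linear program have $n$ real inputs and work at most $W$. Let $S$ bound its dependence chains, including all store-to-load dependences. Then $\mathcal J$ of the program computes directional derivatives in $O(W+n)$ work and $O(S+\log n)$ span. If the program is functional, the resulting runs are substructural.*

*Proof.* Keep a linear scalar beside each real. After each primitive, compute its tangent by the chain rule, using at most two scalings and one addition. To store a real, put it and its tangent in a fresh record and store the pointer. Each instruction becomes $O(1)$ instructions with corresponding dependences, and a parallel loop initializes the inputs.

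For a functional program, instead keep beside each register a linear value of the same shape, with a dummy $0$ for each word. Whenever an instruction reads a register, duplicate its tangent and use one copy. Construction becomes `pack`, and projection becomes `unpack`. A fork duplicates the tangents of the constantly many registers, and a read-once location carries one copy of its tangent. No linear value is then used twice. ∎

## 6 Unzipping

Unzipping $\mathcal U$ runs the non-linear part of a program and records the linear part. The *tape* is an array of the gates of the trace. For each gate $v$ it gives its kind, its input or output position if it has one, $c_v$, $d(v)$, its incoming edges, and an array holding $\operatorname{out}(v)$. Only the last item is difficult to produce.

### 6.1 Details

**Logging.** Represent each linear value by a pointer to a record containing its *shadow*. The shadow of a scalar is a pointer to its gate. The shadow of a pair is a pointer to a pair of shadows.

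An arithmetic instruction allocates a gate and computes its $d$ from those of its operands. The instructions `dup`, `pack`, and `unpack` allocate records and manipulate shadows in constant time. Moves copy pointers.

Each linear instruction other than a move marks its operands as used, and appends an entry listing its operands and results to its thread's log. Before a fork, the log branches in two. Parallel loops create the input and output gates, and mark the output values as used.

**Grouping in general.** Semisort the edges by their source gate.

**Grouping for substructural runs.** Here we can avoid randomness. For each linear value $y$, we compute a *use tree* $U(y)$. At each scalar position of $y$, it records the trace edges that arise from that position through subsequent `dup`, `pack`, and `unpack` instructions. A use tree has one of three forms:

- $\bot$, meaning that there are no such edges;
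- for a scalar, a *rope*: a binary tree of edges, with sizes stored at its nodes;
- for a pair, a *pair node* pointing to two cells that hold use trees.

Give each value a cell, and start the following rules in parallel.

1. If $y$ is unused or dropped, write $\bot$ to its cell.
2. If $y$ is an output or an arithmetic operand, write the rope consisting of that edge.
3. For $(y_1,y_2)=\operatorname{unpack}(y)$, write to the cell of $y$ a pair node pointing to the cells of $y_1$ and $y_2$. Do not wait for their contents.
4. For $y=\operatorname{pack}(y_1,y_2)$, read $U(y)$. If it is $\bot$, write $\bot$ for both operands. Otherwise pass the contents of its two cells to the cells of $y_1$ and $y_2$.
5. For $(y_1,y_2)=\operatorname{dup}(y)$, merge the cells of $y_1$ and $y_2$ into that of $y$.

A merge first reads its two cells. If either holds $\bot$, it writes the contents of the other. If both hold ropes, it joins them under a new node. If both hold pair nodes, it immediately writes a pair node with two fresh cells, and then merges the components into those cells in parallel.

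### 6.2 Formalization

**Theorem 6.1. Unzipping is correct and preserves work and span.** *Let $P$ be a Linear M program. Every run of $\mathcal U(P)$ simulates a run of $P$ on the same non-linear input. Suppose that run has work $W$, span $S$, and $N$ gates. Then:*

1. *$\mathcal U(P)$ returns its non-linear results and its tape. It executes the same real primitives and no linear instructions.*
2. *With semisorting, $\mathcal U(P)$ has $O(W+N)$ expected work, and $O(S+\log N)$ span with high probability in $N$.*
3. *If the run is substructural, use trees give both bounds in the worst case, without random bits.*

*Proof of Claims 1 and 2.* Each source instruction becomes a block of $O(1)$ instructions with at most one access to the simulated memory. Order the blocks by that access, or by their final instruction if they have none. This gives a run of $P$. By induction along it, every shadow names the gates that computed its scalars. Since $P$ joins its threads, the log is complete when it halts.

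The log is a binary tree of size $O(W)$ and height $O(S)$. Compute subtree sizes upward and offsets downward to place its entries in an array. Compaction then numbers the gates. All of this takes $O(W+N)$ work and $O(S+\log N)$ span.

There are at most $2N$ edges. Pad them to exactly $2N$ keys, semisort, and find the group boundaries by comparing neighbors. This produces every $\operatorname{out}(v)$ within the stated bounds. ∎

*Proof of Claim 3.* Each value has at most one use, so exactly one rule writes its cell. No rule duplicates a use tree, so each cell is read at most once. By backward induction on the run, $U(y)$ has its stated meaning. In particular, the use tree of the value produced by gate $v$ lists exactly $\operatorname{out}(v)$.

Each `unpack` creates one pair node. A merge of two pair nodes consumes both and creates one. Hence there are at most $W$ such merges. Every merge is started by a `dup` or is one of the two children of such a merge. The total work is therefore $O(W+N)$.

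For span, let $\eta(y)$ be the length of the longest chain of `dup`, `pack`, and `unpack` instructions that starts with the use of $y$, each using a result of its predecessor. Then $\eta(y)\le S$. Let $b=O(S+\log N)$ bound the depth needed to start all rules and finish rules 1–3. For a sufficiently large constant $\kappa$, we claim that every cell at nesting depth $h$ in $U(y)$ is written by depth

$$b+\kappa\,(2\eta(y)+h).$$

We use induction on $\eta(y)$. The claim is immediate for rules 1 and 2. In rules 3–5, the results of the instruction have smaller $\eta$ than its operands.

- In rule 3, existing cells become one level deeper, which only weakens the required bound.
- In rule 4, they become one level shallower, and copying the root takes constant time. The extra $2\kappa$ covers both.
- In rule 5, a merge at level $h$ starts within constant depth of the write at level $h-1$, or by depth $b$ if $h=0$. It reads cells written by depth $b+\kappa(2\eta(y)-2+h)$. An inner induction on $h$ gives the claim. Subtrees passed on unchanged already satisfy it.

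Values have nesting depth at most $S$, so all rules finish and join within $O(S+\log N)$ span. Each `dup` increases rope height by at most one, so ropes have height $O(S)$. Their stored sizes let us copy them into arrays in linear work and $O(S)$ span. ∎

## 7 Transposition

We now come to the main construction. A gate must add one contribution for each outgoing edge, without knowing which will be late. It cannot find out by waiting for all of them, since it would then be too late to arrange the sum.

We therefore give each gate a logical clock, which is just an integer variable. At chosen clock values, the gate collects the finished contributions and compacts the list of unfinished ones. As the list shrinks, the gate checks more often.

### 7.1 Details

**Clocks.** Compute $D$ by a reduction. The clock of gate $v$ starts at

$$s(v)=12\,(D-d(v)).$$

Thus $s(v)\ge0$, and $s(v)\ge s(u)+12$ for every edge $v\to u$.

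**Channels.** Each edge $v\to u$ has a channel running backward from $u$ to $v$, implemented as a linked list of cells. A gate sends the same sequence of messages on each of its at most two channels. Messages carry increasing integer *stamps*, and the first message of $u$ has stamp $s(u)$. There are two kinds:

- `wait`$(t)$ promises that the next message will have stamp $t$, and gives the address of its fresh cell.
- `done`$(a)$ is the last message. Its payload is a linear scalar or the marker $\bot$.

A receiver thus knows the stamp of a message before trying to read it. We write $f(u)$ for the stamp at which $u$ finishes.

Whether a payload is $\bot$ is non-linear information. The marker acts as zero, and adding or scaling it executes no arithmetic.

**Gates.** Allocate the first cell of each channel, and then start one process per gate in a parallel loop. An output gate immediately sends `done` with its given cotangent. Any other gate with no outgoing edges immediately sends `done`$(\bot)$. In both cases $f(v)=s(v)$.

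Every remaining gate $v$ works in rounds $i=0,1,\dots$. It keeps an accumulator, initially $\bot$, and a non-empty array $Q_i$ of pending edges. Put

$$Q_0=\operatorname{out}(v),\qquad t_0=s(v),\qquad \lambda_i=1+\lfloor\log|Q_i|\rfloor,\qquad t_{i+1}=t_i+\lambda_i.$$

The gate first sends `wait`$(t_1)$ with stamp $t_0$. Round $i$ is then as follows.

1. For all edges of $Q_i$ in parallel, read every unread message with stamp at most $t_i$, blocking if necessary.
2. Sum the payloads just received using a balanced tree over $Q_i$, and add the result to the accumulator.
3. Compact the edges that have not delivered `done` into $Q_{i+1}$.
4. If $Q_{i+1}$ is non-empty, send `wait`$(t_{i+2})$ with stamp $t_{i+1}$ and continue. Otherwise multiply the accumulator by $c_v$ if $v$ is a scaling, and send it in `done` with stamp $f(v)=t_{i+1}$.

An addition gate uses `dup` to send its scalar on two channels. Input and zero gates have no channel to send on. An input gate returns its final payload, replacing $\bot$ by $0$. A zero gate drops its payload if it is a scalar.

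We call this program $\mathcal T$. By construction,

$$Q_{i+1}=\{\,v\to u : f(u)>t_i\,\}. \tag{2}$$

### 7.2 Formalization

**Theorem 7.1. Transposition is total, correct, work-preserving, and depth-preserving up to an additive logarithm.** *Give $\mathcal T$ the tape of any run of a Linear M program $P$, with matrix $M$, $N$ gates, and depth $D$, together with $\ddot y\in\mathbb R^{L_{\rm out}}$. Under every interleaving:*

1. *$\mathcal T$ terminates, uses each linear value exactly once, and returns $M^{\mathsf T}\ddot y$. The arithmetic expression it evaluates depends only on the tape.*
2. *$\mathcal W[\mathcal T]+L_{\rm in}^+=A^++L_{\rm out}$. If the run of $P$ uses each linear value exactly once, as in Linear A, then*
$$\mathcal W[\mathcal T]+L_{\rm in}\le\mathcal W[P]+L_{\rm out}.$$
3. *$\mathcal T$ executes $O(N)$ instructions in total.*
4. *$\mathcal T$ has span $O(D+\log N)$. No chain of its real arithmetic is longer than $36D+12\log(10N)$.*

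*All constants are independent of $P$.*

The clocks are controlled by two lemmas. The first says that a gate finishes within a constant of a soft maximum of its arrival times.

**Lemma 7.2.** *Every gate finishes. If $\operatorname{out}(v)$ is non-empty, then*

$$2^{f(v)/4}\le 2\sum_{v\to u}2^{\max(f(u),\,s(v))/4}.$$

*Proof.* Proceed in reverse topological order. Each successor of $v$ sends a finite sequence of messages, and $v$ reads only promised messages, so every read returns. The $t_i$ increase strictly, so by (2) the pending array eventually becomes empty.

Let $\theta$ be such that the sum in the statement equals $2^{\theta/4}$. Each of its terms is at least $2^{t_0/4}$. By (2), each edge of $Q_{i+1}$ contributes at least $2^{t_i/4}$. Consequently, for rounds that occur,

$$\log|Q_0|\le\frac{\theta-t_0}{4},\qquad \log|Q_{i+1}|\le\frac{\theta-t_i}{4}.$$

Put $\gamma_i=\theta+4-t_i$. Then $\gamma_0\ge4$, $\lambda_0\le\gamma_0/4$, and $\lambda_{i+1}\le\gamma_i/4$.

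We claim that $\gamma_{i+1}\ge\gamma_i/2$ for every round $i$. First, $\gamma_1=\gamma_0-\lambda_0\ge3\gamma_0/4$. If the claim holds for $i$ and round $i+1$ occurs, then

$$\gamma_{i+2}=\gamma_{i+1}-\lambda_{i+1}\ge\gamma_{i+1}-\gamma_i/4\ge\gamma_{i+1}/2.$$

Hence every $\gamma_i$ is positive, including the last. This gives $f(v)<\theta+4$, as required. ∎

The second lemma uses the bound on incoming edges to show that delays cannot pile up. Let $x(v)=f(v)-s(v)$ be the delay of $v$.

**Lemma 7.3.** *We have $\sum_v2^{x(v)/4}\le10N$. Consequently,*

$$\max_v f(v)\le12D+4\log(10N),\qquad \sum_v x(v)\le14N.$$

*Proof.* Put $\mu(v)=2^{x(v)/4}$. For an edge $v\to u$ we have $f(u)-s(v)\le x(u)-12$. Dividing the inequality of Lemma 7.2 by $2^{s(v)/4}$ gives

$$\mu(v)\le2\sum_{v\to u}\max\bigl(1,\mu(u)/8\bigr)\le2\,|\operatorname{out}(v)|+\frac14\sum_{v\to u}\mu(u).$$

Gates without outgoing edges have $\mu(v)=1$. Now sum over all gates. There are at most $2N$ edges, and each $u$ is the target of at most two, so

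$$\sum_v\mu(v)\le N+4N+\frac12\sum_u\mu(u).$$

The sum is finite, and is therefore at most $10N$. The bound on $f$ follows from $s(v)\le12D$. Concavity of the logarithm gives $\sum_vx(v)\le4N\log10\le14N$. ∎

*Proof of Claim 1.* Termination is part of Lemma 7.2. Each payload is received once, and each partial sum is used once. Which messages a round reads depends only on their stamps. By reverse topological induction, the stamps and the arithmetic expression depend only on the tape.

Let $a(v)$ be the final accumulator of $v$ before scaling, reading $\bot$ as zero. At an output $o$, put $a(o)=\ddot y_o$. At every other gate,

$$a(v)=\sum_{v\to u}c_u\,a(u).$$

Expanding this recurrence into paths and applying Lemma 4.1 gives $a(i)=\sum_oM_{oi}\,\ddot y_o$ at each input $i$. ∎

*Proof of Claim 2.* By reverse induction, the final payload of a gate is $\bot$ exactly when the gate is dead. Suppose there are $n_+$ live additions, $n_*$ live scalings, and $n_0$ live zeros.

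There are $2n_++n_*+L_{\rm out}$ edges into live gates, and each delivers one scalar. There are $n_++n_*+n_0+L_{\rm in}^+$ live gates other than outputs. Each performs one addition fewer than the number of scalars it receives. So $\mathcal T$ performs

$$n_++L_{\rm out}-n_0-L_{\rm in}^+$$

additions, together with $n_*$ scalings and $n_0$ drops. This proves the equality.

Now suppose each value of the source run is used exactly once. Then the scalar of every dead gate reaches either another dead gate or a `drop`. If there are $n'_+$ dead additions, $n'_*$ dead scalings, and $r$ dropped scalars, it follows that

$$(L_{\rm in}-L_{\rm in}^+)+n'_++n'_*\le2n'_++n'_*+r.$$

Hence $L_{\rm in}-L_{\rm in}^+\le n'_++r\le\mathcal W[P]-A^+$. Adding this to the equality gives the inequality. ∎

*Proof of Claim 3.* Setup costs $O(N)$. Round $i$ costs $O(|Q_i|)$, plus a constant per message read.

Fix an edge $v\to u$. Its messages have distinct integer stamps in $[s(u),f(u)]$, so there are at most $1+x(u)$ of them. The edge belongs to $Q_{i+1}$ only if $s(u)+i\le t_i<f(u)$, so it is pending in at most $1+x(u)$ rounds. Since each $u$ has at most two incoming edges, the total work is

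$$O\Bigl(N+\sum_ux(u)\Bigr)=O(N)$$

by Lemma 7.3. ∎

*Proof of Claim 4.* We must compare logical time with depth in the dependence graph. Choose $b=O(\log N)$ so that every gate has sent its first message by depth $b$. For a fixed gate, let $b+B_i$ be the depth at which it completes the sending step with stamp $t_i$. Set $\lambda_{-1}=t_0$.

Apart from reading messages, round $i$ has depth $O(\lambda_i)$. On each channel it reads at most $\lambda_{i-1}+1$ messages, since their stamps lie in $(t_{i-1},t_i]$, or in $[0,t_0]$ when $i=0$. After a message with stamp $\tau$, it reads at most $t_i-\tau$ more on that channel. So for some constant $\kappa$,

$$B_{i+1}\le\kappa\lambda_i+\max\Bigl\{B_i+\kappa\lambda_{i-1},\ \max_m\bigl(B(m)+\kappa(t_i-\tau_m)\bigr)\Bigr\}. \tag{3}$$

Here $m$ ranges over the messages read in the round, $\tau_m\le t_i$ is the stamp of $m$, and $b+B(m)$ is the depth at which it was sent.

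We prove

$$B_i\le2\kappa t_i-\kappa\lambda_{i-1}$$

by induction on gates in reverse topological order, and then on $i$. For $i=0$ it follows from $B_0\le0$. For the step, the hypothesis on successors gives $B(m)\le2\kappa\tau_m$. Both entries of the maximum in (3) are therefore at most $2\kappa t_i$, and

$$B_{i+1}\le2\kappa t_i+\kappa\lambda_i=2\kappa t_{i+1}-\kappa\lambda_i.$$

Thus gate $v$ finishes by depth $b+2\kappa f(v)$. The final join adds $O(\log N)$, and Lemma 7.3 gives the span bound.

Finally, a round lengthens an arithmetic chain by at most $\lceil\log|Q_i|\rceil+2\le3\lambda_i$. By the same induction, a payload or accumulator at clock value $t$ has arithmetic depth at most $3t$. Lemma 7.3 gives the explicit bound. ∎

Since $\mathcal T$ is itself a substructural Linear M program, it can be unzipped and transposed again. Composing the three transformations gives gradients.

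**Corollary 7.4.** *Under the assumptions of Section 5 and Lemma 5.1, the gradient of a computation with one real output can be computed in $O(W+n)$ work and $O(S+\log n)$ span. For functional programs the method is deterministic and both bounds are worst-case. In general the work is expected and the span holds with high probability.*

*Proof.* Apply $\mathcal J$, then $\mathcal U$, and run $\mathcal T$ with cotangent $1$. Here $N=O(W+n)$, $D=O(S)$, and $\log N=O(S+\log n)$. ∎

The next consequence needs the bound in terms of $D$. Simulating a PRAM step by step with binary forks would already lose a factor of $\log p$.

**Corollary 7.5.** *Suppose an arbitrary-write CRCW PRAM, with real primitives as in Section 5, computes one real output from at most $pT$ inputs using $p$ processors and time $T$. Then a randomized PRAM of the same kind computes the gradient of the executed computation with $p$ processors in expected time $O(T+\log p)$.*

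*Proof.* Perform forward mode and logging directly on the PRAM, padding the replacement blocks to a common length to keep the processors in step. Store the gates in a table indexed by processor and step. This takes time $O(T)$ and gives $N=O(pT)$ and $D=O(T)$.

Compacting the table, semisorting the edges, and running $\mathcal T$ form a binary-forking computation with $O(pT)$ expected work and $O(T+\log(pT))$ expected span. Apply the scheduling result of Section 2.2. ∎

## 8 Code Size

**Theorem 8.1. The transformations are size-preserving.** *For a Linear M program $P$, the program that runs $\mathcal U(P)$ and then $\mathcal T$ has size $O(|P|)$. For non-linear $P$, so does the gradient program of Corollary 7.4.*

*Proof.* Both $\mathcal J$ and $\mathcal U$ replace each instruction by a block of constant size and add fixed routines. The program $\mathcal T$ does not depend on $P$. ∎

## 9 Related Work

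The decomposition of reverse mode, the separation of linear from non-linear values, and inequality (1) for programs are due to Radul et al. [15], following Frostig et al. [5]. Giusti and Pagani [6] recast these transformations and their cost guarantees in a linear lambda calculus. The count in Claim 2 of Theorem 7.1 is the classical count behind the transposition principle [3, Theorem 13.20].

Reverse mode with constant work overhead is already known for expressive languages [12, 16, 17]. Recent work also treats the semantics of variants without dependent types [13]. Our logging step is ordinary taping, and we claim no novelty for handling control flow that way. Smeding and Vákár [17] retain the task structure of fork-join programs, with a complexity guarantee on work. Our reverse pass has a span guarantee, and that guarantee does not depend on the source's task structure.

The closest results on depth are those of Hoover, Klawe, and Pippenger [10] and Kaltofen and Singer [11]. They establish that suitably shallow circuits exist, and construct them from a given circuit. Theorem 7.1 makes the choice of summation order part of the computation, within the same linear work and $O(D+\log N)$ span. We know of no earlier algorithm with these bounds.

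Several ingredients have known origins. Exponential sums of arrival times are used in combinatorial merging [7] and in [10]. The `wait` messages are the null messages of Chandy and Misra [4], and Lemma 7.3 is what keeps their number linear here. The use trees of Section 6 combine the amortization of sparse cotangent addition in Efficient CHAD [16] with the pipelining of Blelloch and Reid-Miller [2]. Giving closures tangents shaped like their environments goes back to Pearlmutter and Siskind [14].

## 10 Discussion and Future Work

**Rounding.** Suppose each floating-point operation has relative error at most $\varepsilon$, and put $H=36D+12\log(10N)$. Each path term of $M^{\mathsf T}\ddot y$ passes through at most $H$ roundings. By the standard argument [9], the error in each result is at most $(1+\varepsilon)^H-1$ times the sum of the absolute values of its path terms. For a fixed tape, the computed result is independent of the interleaving.

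**Straight-line targets.** Our transpose chooses its summation order at run time. We do not know whether a transformation into Linear B itself can achieve linear work, depth $O(D+\log N)$, and polynomial code size together.

**Randomness.** Apart from PRAM scheduling, random bits are used only to group edges when sharing is implicit. A deterministic semisort with linear work and logarithmic span would remove them.

**Memory and constants.** We store the whole tape, and have neither tuned the constants nor implemented the method. A practical version would probably attach clocks to array operations rather than to scalars.

## 11 Conclusion

On a machine with binary forks and test-and-set, transposition can preserve work and code size while keeping span within $O(D+\log N)$ of a run whose linear part has depth $D$. Given the tape, no advance analysis of arrival times is needed. Logical clocks let the backward pass find a good summation order as it goes.
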